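\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bu{\mathbf{u}}
\def\be{\mathbf{e}}
\def\bb{\mathbf{b}}
\def\bn{\mathbf{n}}
\def\by{\bar{\mathbf{y}}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cG{\mathcal{G}}
\def\cX{\mathcal{X}}
\def\cU{\mathcal{U}}
\def\cI{\mathcal{I}}
\def\Hess{\mathcal{H}}
\def\hG{\widehat{\mathcal{G}}}
\def\br{\mathbb{R}}
\def\rd{\mathrm{d}}
\def\vp{\varphi}
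\def\ak{\alpha_k}
\def\bB{\bar{B}}
\def\Id{\mathrm{Id}}
\def\BB{\mathrm{BB}}
\def\smin{s_{\min}}
\def\smax{s_{\max}}
\def\Exp{\operatorname{Exp}}
\def\clip{\operatorname{clip}}
\def\ran{\operatorname{ran}}
\def\diag{\operatorname{diag}}

\begin{document}

\title{Riemannian Bilevel Descent Aggregation with Barzilai--Borwein Steps:
Exploding Hypergradients and a Threshold of Order $K^{1-\theta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian Bilevel Descent Aggregation (RBDA) differentiates through $K$ inner iterations in which the upper-level gradient has a multiplier of order $k^{-\theta}$.
An initial block of $K_1$ iterations uses Barzilai--Borwein (BB) stepsizes.
The consistency theorem for RBDA takes $K_1=0$, and its implementation takes $K_1=K/2$.
We ask how many BB steps the hypergradient tolerates, for $\frac12<\theta<1$ and a fixed inner starting point.
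If the stepsizes are clipped above the stability limit of gradient descent for a smoothness class, we find in that class an open family of convex quadratic problems with a line of lower-level solutions and the following behavior.
On an interval of upper-level variables the inner iterates and the unrolled objective converge uniformly, yet the hypergradient error is everywhere at least $\exp(\gamma K_1-CK^{1-\theta})$ for $C\le K_1\le K-\sqrt K$.
This holds whether the stepsizes are differentiated or held constant.
Conversely, consider $C^3$ problems on a Hadamard manifold with a geodesically convex lower level of quadratic growth, a strongly geodesically convex upper level, and bounded iterates.
With the stepsizes held constant, the hypergradient converges if $K_1$ is at most a small multiple of $K^{1-\theta}$, so this order is sharp.
Without clipping, one BB step can make approximate minimizers converge to a nonstationary point.
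\end{abstract}

\noindent\textbf{Keywords:} Riemannian Optimization, Bilevel Optimization, Gradient Aggregation, Barzilai--Borwein Stepsize, Automatic Differentiation

\section{Introduction}\label{sec:intro}
In \emph{bilevel optimization}, one minimization problem supplies the constraint of another.
When the variables lie on complete Riemannian manifolds $\cM$ and $\cN$, the optimistic problem reads
\begin{equation}\label{P:RBLO}
\min_{\x\in\cM}\ \vp(\x):=\min_{\y\in\cS(\x)}F(\x,\y),\qquad \cS(\x):=\arg\min_{\y\in\cN}f(\x,\y),
\end{equation}
with upper-level objective $F$ and lower-level objective $f$.
If $\cS(\x)$ has positive dimension, a gradient method for~\eqref{P:RBLO} must both select a point of $\cS(\x)$ and estimate the gradient of $\vp$.

Chen, Xu, Ying and Zeng~\cite{chen} propose \emph{Riemannian Bilevel Descent Aggregation} (RBDA) for these two tasks.
The method runs $K$ inner iterations on a combination of $f$ and $F$ in which the weight of $F$ decays like $k^{-\theta}$, and then differentiates the resulting value $\vp_K(\x)$.
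For a constant inner stepsize on a Hadamard manifold, under convexity and quadratic growth, they prove that the inner iterates select an optimistic solution and that approximate minimizers of $\vp_K$ are consistent.
Their algorithm, however, begins with $K_1$ \emph{Barzilai--Borwein} (BB) steps, and their experiments take $K_1=K/2$.
They note that the BB iterations lie outside their analysis, and they leave a guarantee for the upper-level iteration open.

This paper shows that with a fixed fraction of BB steps no such guarantee follows from their assumptions, even for convex quadratics on which the inner iterates converge.
The failure has three ingredients.
The decay of the multiplier perturbs the secant pairs and sustains a small oscillation of the iterates.
The derivatives of the iterates grow exponentially along this oscillation.
Finally, part of the growth passes into the direction tangent to $\cS(\x)$, where the remaining iterations damp it only by a factor $\exp(-O(K^{1-\theta}))$.
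The resulting threshold for $K_1$ has order $K^{1-\theta}$, which is $K^{1/4}$ for the exponent used in~\cite{chen}.

\subsection{Related work}
\textbf{Descent aggregation}
The Euclidean scheme is due to Liu et al.~\cite{liu20,liu23}.
At a fixed $\x$ it is a diagonal regularization method, for which Bo\c{t} et al.~\cite{bot} give last-iterate rates.
For a manifold of lower-level solutions, Arbel and Mairal~\cite{arbel} differentiate the point selected by a gradient flow.
Masiha et al.~\cite{masiha} express the gradient of the optimistic value through the pseudoinverse of the lower Hessian.
Their formula is the limit in our upper bound.
The structure that quadratic growth imposes on the Hessian is described by Rebjock and Boumal~\cite{rebjock}.

\noindent\textbf{Differentiation of iterative methods}
Gilbert~\cite{gilbert} and Griewank et al.~\cite{griewank} prove convergence of derivatives for contractive iterations, and the latter also consider ignoring the derivative of an adaptive preconditioner.
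Mehmood and Ochs~\cite{mehmood} treat variable stepsizes below $2/L$ at a nondegenerate solution.
Transient growth of the derivatives is known as the curse of unrolling~\cite{scieur,knoll}, and Metz et al.~\cite{metz} discuss exploding gradients of chaotic systems.
The closest counterexample we know is that of Bolte, Pauwels and Vaiter~\cite[Prop.~4]{bolte}.
There, nonsmooth automatic differentiation of the heavy-ball method diverges at a particular parameter value of a piecewise quadratic problem.
In our example the objectives are quadratic, the divergence occurs on a whole interval and survives perturbation of the data, and it affects the true derivative as well.

\noindent\textbf{Barzilai--Borwein stepsizes}
The BB method~\cite{bb} converges on a fixed strictly convex quadratic~\cite{raydan}, though not always superlinearly~\cite{li}, and it can fail to converge on other strongly convex functions~\cite{burdakov}.
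Van den Doel and Ascher~\cite{doel} report chaotic behavior of fast gradient methods.
These works study the iterates for a fixed objective.
Here the objective changes at every step, and this change produces an expanding interval map resembling the skew tent maps of border-collision bifurcations~\cite{nusse}.
We analyze it with invariant cones, a standard tool of hyperbolic dynamics.

\subsection{Contributions and Organization}
All results concern $\frac12<\theta<1$, the exponential map, and an inner loop restarted from a fixed point.
\begin{itemize}[label=--, leftmargin=*]
\item For clipping levels above the stability limit, we construct an open family of quadratic problems that satisfy the assumptions of~\cite{chen} and have $\vp_K\to\vp$ uniformly on an interval.
For $C\le K_1\le K-\sqrt K$, the hypergradient error is at least $\exp(\gamma K_1-CK^{1-\theta})$ throughout that interval.
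For $K_1=\lfloor K/2\rfloor$, the local minimizers of $\vp_K$ are exponentially close to one another.
The example transfers to positive definite matrices with the affine-invariant metric.
\item We prove an upper bound with the same threshold when the stepsizes are held constant during differentiation.
It assumes $C^3$ objectives on a Hadamard manifold, a g-convex lower level with quadratic growth, a strongly g-convex upper level, and bounded iterates.
Under these assumptions, clipping below the stability limit makes every $K_1$ admissible.
\item We show that for the unclipped rule the consistency theorem of~\cite{chen} fails already at $K_1=1$.
\end{itemize}
Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the notation and recall the algorithm.
Section~\ref{sec:analysis} states the results, Section~\ref{sec:conclusion} discusses their scope, and Appendix~\ref{app:proofs} proves them.

\section{Preliminaries}\label{sec:prelim}
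We follow the notation of~\cite{chen}.
The Riemannian distance, exponential map and parallel transport are $\rd$, $\Exp$ and $\Gamma$.
The partial Riemannian gradients are $\cG_\x$ and $\cG_\y$, and the covariant derivatives of $\cG_\y f$ in $\y$ and in $\x$ are $\Hess_\y f$ and $\Hess_{\x\y}f$.
A star denotes the adjoint and a dagger the Moore--Penrose pseudoinverse.

A \textbf{Hadamard manifold} is complete and simply connected and has nonpositive sectional curvature.
Its closed balls are compact and geodesically convex.
A $C^2$ function on such a ball is \textbf{g-convex} if its Hessian is positive semidefinite, \textbf{$C_F$-strongly g-convex} if the eigenvalues of its Hessian are at least $C_F>0$, and \textbf{$L$-g-smooth} if their moduli are at most $L$.

At a fixed $\x$ we abbreviate $\psi:=f(\x,\cdot)$, $\Psi:=F(\x,\cdot)$, $\cS:=\cS(\x)$ and $\psi^*:=\min\psi$.
An \textbf{optimistic solution} $\by(\x)$ is a minimizer of $\Psi$ over $\cS$.
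The letters $C$ and $\gamma$ denote positive constants that may change from line to line and never depend on $\x$, $k$, $K$ or $K_1$.

\section{Riemannian Bilevel Descent Aggregation}\label{sec:alg}

\subsection{Unrolled hypergradient}
Fix $\mu\in(0,1)$, $\theta\in(\frac12,1)$ and a point $\y_0\in\cN$ independent of $\x$.
The inner loop of~\cite[Algorithm~1]{chen}, with the exponential map as retraction, is
\begin{equation}\label{A:agg}
\y_{k+1}=\Exp_{\y_k}(-s_kg_k),\qquad g_k=(1-\mu)\,\cG\psi(\y_k)+\mu\ak\,\cG\Psi(\y_k),\qquad \ak=\tfrac12(k+1)^{-\theta}.
\end{equation}
The unrolled objective is $\vp_K(\x):=F(\x,\y_K(\x))$.
Since the stepsizes may depend on $\x$, there are two ways to differentiate it.

\begin{definition}
The \textbf{exact estimator} is the derivative of $\vp_K$.
When $\cM=\br$, the term refers to either one-sided derivative.
The \textbf{frozen estimator} $\hG_K(\x)$ is obtained by differentiating $F(\x,\y_K)$ through~\eqref{A:agg} with $s_0,\dots,s_{K-1}$ held at their computed values.
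\end{definition}

The description of RBDA in~\cite[Sec.~3]{chen} uses the first estimator, and the implementation in~\cite[Sec.~5]{chen} uses the second.
An upper-level step moves $\x$ against the estimator with a stepsize $\eta>0$.

\subsection{Stepsizes}
Let $0<\smin\le s\le\smax<\infty$, and let $\clip$ be the projection onto $[\smin,\smax]$.
We take $s_k=\clip(s_k^\BB)$ for $1\le k\le K_1$ and $s_k=s$ for all other $k$, where
\begin{equation}\label{A:bb}
s_k^\BB=\frac{|\langle\Delta\y_k,\Delta g_k\rangle|}{\|\Delta g_k\|^2},\qquad
\Delta\y_k=-s_{k-1}\Gamma_{\y_{k-1}}^{\y_k}g_{k-1},\qquad
\Delta g_k=g_k-\Gamma_{\y_{k-1}}^{\y_k}g_{k-1}.
\end{equation}
If $\Delta g_k=0$ we set $s_k^\BB=s$.
This is the rule implemented in~\cite{chen}.
The \emph{unclipped} rule $s_k=s_k^\BB$, which appears in their Algorithm~1, is considered only in Proposition~\ref{T:unclipped}.

\section{Convergence Analysis}\label{sec:analysis}

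\subsection{Setting and assumptions}
We consider three questions.
Does convergence of the inner iterates imply convergence of the hypergradient?
If it does not, how large may $K_1$ be?
Is clipping needed for the consistency of approximate minimizers?

Our examples satisfy the hypotheses of the consistency theorem of~\cite{chen}, which we restate for a compact set $\cX\subset\cM$.

\begin{assumption}\label{AS:source}
$\cN$ is a Hadamard manifold with curvature at least $\kappa^-\le0$, and $f,F\in C^2$.
There are constants $\rho,L_f,G_F,c$ such that the following hold for every $\x\in\cX$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi$ is g-convex on $\cN$, and there is an optimistic solution $\by$ with $\rd(\y_0,\by)<\rho$.
\item $\psi$ is $L_f$-g-smooth within distance $2\rho$ of $\by$.
Within distance $\rho$ of $\by$, the function $\Psi$ is g-convex, $\|\cG\Psi\|\le G_F$, and
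\begin{equation}\label{E:qg}
\rd^2(\y,\cS)\le c\,(\psi(\y)-\psi^*).
\end{equation}
\item With $\zeta:=2\rho\sqrt{|\kappa^-|}\coth(2\rho\sqrt{|\kappa^-|})$, read as $1$ if $\kappa^-=0$,
\begin{equation}\label{E:param}
s\le\frac1{4\zeta(1-\mu)L_f},\qquad
\rd^2(\y_0,\by)+\Big(2\zeta s^2+\frac{2sc}{1-\mu}\Big)\mu^2G_F^2\sum_{k\ge0}\ak^2\le\rho^2 .
\end{equation}
\end{enumerate}
\end{assumption}

Under Assumption~\ref{AS:source} and with $K_1=0$, \cite[Theorem~5]{chen} states that $\inf_\cX\vp_K\to\inf_\cX\vp$.
It also states that limit points of $\varepsilon_K$-minimizers of $\vp_K$ over $\cX$ minimize $\vp$ over $\cX$ whenever $\varepsilon_K\to0$.
Our upper bound uses a second set of hypotheses.

\begin{assumption}\label{AS:upper}
$\cN$ is a Hadamard manifold, $f,F\in C^3$, and $\cU\subset\cM$ is open and bounded.
There are a closed ball $\bB\subset\cN$ and constants $L_f,C_F,c$, with $s(1-\mu)L_f<2$, such that the following hold for every $\x\in\cU$.
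\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi$ is g-convex on $\cN$, and on $\bB$ it is $L_f$-g-smooth and satisfies~\eqref{E:qg}.
\item $\Psi$ is $C_F$-strongly g-convex on $\bB$, and an optimistic solution $\by(\x)$ lies in the concentric ball of half the radius.
\item The inner iterates lie in $\bB$.
\end{enumerate}
\end{assumption}

Condition (iii) keeps the BB steps in the region where the local hypotheses apply.
Our main example satisfies it, so the divergence below is not caused by escaping iterates.

\subsection{Divergence of the hypergradient}
Let $\cM=\br$, $\cX=[-1,1]$ and $\cN=\br^2$.
With $\bu=(u_1,u_2):=\y-\ell x\,\be_1$, define
\begin{equation}\label{P:quad}
f(x,\y)=\frac{h}{2(1-\mu)}\,u_1^2,\qquad
F(x,\y)=F_0(x)+\frac1\mu\Big(\frac12\bu^\top Q\bu-u_1\Big),
\end{equation}
where $h,\ell>0$, the matrix $Q$ is symmetric positive definite, and $F_0$ is any smooth function.
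The set $\cS(x)$ is the line $u_1=0$, the optimistic solution is $\by(x)=\ell x\,\be_1$, and $\vp=F_0$.
The following theorem answers the first question in the negative.

\begin{theorem}\label{T:lower}
Let $\mu\in(0,1)$, $\theta\in(\frac12,1)$ and $L>0$, and suppose that
\begin{equation}\label{E:regime}
0<\smin\le s\le\frac1{4(1-\mu)L},\qquad \frac2{(1-\mu)L}<\smax<\infty .
\end{equation}
There is a nonempty open set of data $(h,Q,\ell,\y_0)$ for~\eqref{P:quad}, each of which admits $C,\gamma>0$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assumption~\ref{AS:source} holds with $L_f=h/(1-\mu)<L$.
Assumption~\ref{AS:upper} holds with $\cU=(-1,1)$ and one ball for all $K$ and $K_1$.
\item For all $x\in\cX$, $K\ge1$ and $0\le K_1\le K$,
$$\|\y_K(x)-\by(x)\|+|\vp_K(x)-\vp(x)|\le CK^{-\theta}.$$
\item For all $x\in\cX$ and $C\le K_1\le K-\sqrt K$, if $G$ is the frozen or the exact estimator at $x$, then
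$$|G-\vp'(x)|\ge\exp\big(\gamma K_1-CK^{1-\theta}\big).$$
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof.
An $L$ satisfying~\eqref{E:regime} exists exactly when $\smax>8s$.
This includes the values $\smax=10$ and $s\in\{0.2,0.5\}$ of the synthetic experiments in~\cite{chen}.

The construction takes $h\smax$ slightly above $2$.
Consider the first component of $g_k$, divided by $\ak-\alpha_{k+1}$.
This quantity alternates between two intervals near $\frac13$ and $\frac23$.
Most steps equal $\smax$ and enlarge the oscillation, and an occasional shorter step reduces it again.
The frozen estimator omits this feedback and grows exponentially.
The exact estimator includes it, but the feedback overcorrects by a factor of about $11$, so it grows too.
An off-diagonal entry of $Q$ then carries the growth into the direction of $\cS(x)$.

\begin{corollary}\label{T:saw}
Take an instance from Theorem~\ref{T:lower} and $K_1=\lfloor K/2\rfloor$.
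There is $\gamma>0$ such that the following hold for all large $K$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every subinterval of $\cX$ of length $e^{-\gamma K}$ contains a strict local minimizer of $\vp_K$.
\item With either estimator and any $\eta\ge e^{-\gamma K}$, an upper-level step from any point of $\cX$ ends outside $\cX$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:saw} contains the proof.
For $F_0(x)=x$, the function $\vp$ has no stationary point, so all the minimizers in (i) are spurious.
For $F_0(x)=x^2$, statement (ii) shows that the upper-level iteration cannot converge to the solution.

The example extends to curved manifolds with a Euclidean factor.

\begin{proposition}\label{T:spd}
Let the parameters be as in Theorem~\ref{T:lower}, and let $\cN=\br\times\cN'$, where $\cN'$ is a Hadamard manifold of positive dimension with curvature bounded below.
Then some smooth $f,F$ on $\br\times\cN$ and some $\y_0$ satisfy conclusions \textup{(i)--(iii)} of Theorem~\ref{T:lower}, with the Riemannian distance in \textup{(ii)}.
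\end{proposition}

Appendix~\ref{app:spd} contains the proof.
The proposition applies to the positive definite matrices of any size $d\ge2$ with the affine-invariant metric, where the log-determinant provides the factor $\br$.

\subsection{Convergence below the threshold}
The next theorem, together with Theorem~\ref{T:lower}, answers the second question for the frozen estimator.

\begin{theorem}\label{T:upper}
Let Assumption~\ref{AS:upper} hold and let $\theta\in(\frac12,1)$.
Then $\vp$ is $C^1$ on $\cU$, with
\begin{equation}\label{E:pinv}
\cG\vp(\x)=\cG_\x F-(\Hess_{\x\y}f)^*(\Hess_\y f)^\dagger\,\cG_\y F\qquad\text{at }(\x,\by(\x)).
\end{equation}
There are $C,\gamma>0$ such that the following hold for all $\x\in\cU$, $K\ge1$ and $0\le K_1\le K$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\hG_K(\x)-\cG\vp(\x)\|\le CK^{-(1-\theta)}+C\exp(CK_1-\gamma K^{1-\theta})$.
\item If $\smax(1-\mu)L_f<2$, the second term in \textup{(i)} can be omitted.
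\item If $\cS(\x)$ is a singleton, the second term in \textup{(i)} can be replaced by $C\exp(CK_1-\gamma K)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, uses nothing about the BB steps except that they lie in $[\smin,\smax]$.
Both theorems apply to the instances of Theorem~\ref{T:lower}.
For each of them there are constants $0<a\le A$ such that the frozen estimator converges on $\cU$ when $K_1\le aK^{1-\theta}$ and diverges everywhere on $\cU$ when $AK^{1-\theta}\le K_1\le K-\sqrt K$.
By (iii), a unique lower-level solution would allow $K_1$ to be a fixed fraction of $K$.
The sublinear threshold is thus due to the non-singleton solution set.
Statement (ii) supports the choice $\smax=1/\hat L$ in the real-data experiments of~\cite{chen}, provided that $\hat L$ is a valid smoothness bound and Assumption~\ref{AS:upper} holds.

We end with the third question.

\begin{proposition}\label{T:unclipped}
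Let $\mu\in(0,1)$, $\theta\in(\frac12,1)$ and $s>0$, and use the unclipped rule with $K_1=1$.
There are convex quadratics $f,F$ on $\br^2\times\br^2$, a point $\y_0$ and a closed ball $\cX$ that satisfy Assumption~\ref{AS:source} and have
$$\limsup_{K\to\infty}\ \inf_\cX\vp_K<\min_\cX\vp .$$
If $\varepsilon_K\to0$, every sequence of $\varepsilon_K$-minimizers of $\vp_K$ over $\cX$ converges to an interior point of $\cX$ at which $\nabla\vp\ne0$.
\end{proposition}

Appendix~\ref{app:unclipped} contains the proof.
Because the multiplier changes, $\Delta g_1$ can vanish while $\Delta\y_1$ does not, and minimization over $\x$ exploits the resulting pole of~\eqref{A:bb}.

\section{Conclusion}\label{sec:conclusion}
With BB steps, the inner loop of RBDA can converge while its hypergradient diverges exponentially.
Under Assumption~\ref{AS:upper} and in the regime~\eqref{E:regime}, the worst-case number of BB steps that the frozen estimator tolerates has order $K^{1-\theta}$.
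Clipping below $2/((1-\mu)L_f)$ removes this restriction.

The lower bound is asymptotic.
Its open set of data is small, as is its exponent $\gamma$, and it does not imply that the experiments of~\cite{chen} are affected.
Those experiments also use warm starts and, in part, early stopping, which we have not analyzed.
We leave open the exponent $\theta=1$, the boundary case $\smax(1-\mu)L_f=2$, and a general upper bound for the exact estimator.

\begin{appendices}
\section{Proofs for the Convergence Analysis}\label{app:proofs}
Put $\delta_k:=\ak-\alpha_{k+1}$.
We repeatedly use
$$
\delta_k\asymp k^{-1-\theta},\qquad \delta_k-\delta_{k+1}\asymp k^{-2-\theta},\qquad \delta_k/\ak=O(1/k),\qquad 1/k=o(\ak).
$$

\subsection{Auxiliary lemmas}\label{app:lemmas}
This subsection concerns~\eqref{P:quad} under~\eqref{E:regime}.
With $H_k:=h\be_1\be_1^\top+\ak Q$, the inner loop is
$$
\bu_0=\y_0-\ell x\,\be_1,\qquad g_k=H_k\bu_k-\ak\be_1,\qquad \bu_{k+1}=\bu_k-s_kg_k ,
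$$
which makes sense for every symmetric $Q$.
Direct substitution gives
\begin{equation}\label{E:dg}
g_{k+1}-g_k=\delta_k(\be_1-Q\bu_k)-s_kH_{k+1}g_k .
\end{equation}
The variable $x$ enters only through $\bu_0$.
Let a dot denote a one-sided derivative in the first coordinate of $\bu_0$, and define $J_k=(p_k,q_k)$ by
\begin{equation}\label{E:J}
J_0=\be_1,\qquad J_{k+1}=(\Id-s_kH_k)J_k-\dot s_kg_k .
\end{equation}
In the \emph{exact case} $J_k=\dot\bu_k$.
In the \emph{frozen case} the term $\dot s_kg_k$ is omitted.
In both cases the estimator $G$ satisfies
\begin{equation}\label{E:err}
G-\vp'(x)=-\frac\ell\mu\,\langle Q\bu_K-\be_1,J_K\rangle .
\end{equation}

We will take $Q$ close to $Q^\circ:=\diag(0,\lambda)$, where $\lambda$ is chosen as follows.
Define
\begin{equation}\label{E:sbar}
\bar s_0=s,\qquad \frac1{\bar s_{k+1}^\BB}=\frac{\delta_k}{\ak\bar s_k}+\alpha_{k+1}\lambda,\qquad \bar s_{k+1}=\clip(\bar s_{k+1}^\BB).
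\end{equation}
Since $\bar s_k\ge\smin$, there is $k_1\ge1$ with $\bar s_{k_1}^\BB>\smax$ for all $\lambda\in(0,1/\smax]$.
By induction, each $\bar s_k^\BB$ is strictly decreasing in $\lambda$.
We can therefore fix $\lambda\in(0,1/\smax]$ such that
\begin{equation}\label{E:lambda}
16\smax^2\lambda^2\sum_{k\ge0}\ak^2\le\frac12,\qquad \bar s_k^\BB\notin\{\smin,\smax\}\quad(1\le k\le k_1).
\end{equation}
From now on $\|Q-Q^\circ\|\le\lambda/4$ and $2<h\smax\le3$.
Set
$$
\xi_k=(z_k,w_k):=\frac{g_k}{\delta_k},\qquad D_k:=\frac{g_{k+1}-g_k}{\delta_k},\qquad \sigma_k:=hs_k,\qquad r:=\frac{Q_{12}}{Q_{22}}\in[-\tfrac13,\tfrac13].
$$
In these variables~\eqref{A:bb} becomes
\begin{equation}\label{E:bbscaled}
hs_{k+1}^\BB=\sigma_k\,|\langle\xi_k,D_k\rangle|/\|D_k\|^2 .
\end{equation}

\begin{lemma}\label{L:scaled}
The following hold for large $k$, uniformly in $h$, $Q$ and $s_k\in[\smin,\smax]$.
\begin{enumerate}[label=\textup{(\roman*)}]
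\item For fixed $s_k$, each of
$$\bu_k,\qquad D_k-(1-\sigma_kz_k)\be_1,\qquad \xi_{k+1}-\big(1+(1-\sigma_k)z_k,\ w_k\big)$$
is an affine function of $\xi_k$ with coefficients $O(\ak)$.
Moreover, $(Q\bu_k)_2=\delta_kw_k/\ak$.
\item $w_{k+1}=(1-\pi_k)w_k-\pi_kr_kz_k$, where $\pi_k=(1+o(1))s_k\ak Q_{22}\in(0,1)$ and $r_k=(1+o(1))r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\det H_k=\ak(hQ_{22}+O(\ak))$, so $\|H_k^{-1}\|=O(1/\ak)$ and $H_k^{-1}\be_1=O(1)$.
The claim for $\bu_k=H_k^{-1}(\delta_k\xi_k+\ak\be_1)$ follows.
The next two claims follow from
$$D_k=\be_1-Q\bu_k-s_kH_{k+1}\xi_k,\qquad \xi_{k+1}=\frac{\delta_k}{\delta_{k+1}}(\xi_k+D_k),\qquad \frac{\delta_k}{\delta_{k+1}}=1+O(1/k).$$
The second component of $g_k$ is $\ak(Q\bu_k)_2$, which completes (i) and gives
$$
w_{k+1}=\frac{\delta_k}{\delta_{k+1}}\Big[\Big(1-\frac{\delta_k}{\ak}-s_k\alpha_{k+1}Q_{22}\Big)w_k-s_k\alpha_{k+1}Q_{12}z_k\Big].
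$$
Since $1/k=o(\ak)$ and $s_k\ge\smin$, this is (ii).
\end{proof}

Write $M:=h\smax=2+\epsilon$, $m:=1+\epsilon$ and $\cI:=[0.33,0.4]$.
For small $\epsilon$ and $z\in\cI$, define
$$
\beta_1(z):=M,\qquad \beta_2(z):=\frac{Mz}{1-Mz},\qquad T_i(z):=1-(\beta_i(z)-1)(1-mz).
$$
Let $\beta:=\min\{\beta_1,\beta_2\}$ and $T:=\max\{T_1,T_2\}$, so that
\begin{equation}\label{E:identity}
1-T(z)=(\beta(z)-1)(1-mz).
\end{equation}

\begin{lemma}\label{L:map}
There is $\epsilon_0\in(0,\frac1{200}]$ such that the following hold for $0<\epsilon<\epsilon_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $\cI$ we have $\beta>1.9$, $T_1'=m^2$ and $T_1(z)\le z-\epsilon/10$.
\item On $\{z\in\cI:\beta_2(z)\le M\}$ we have $17<\beta_2'<19$ and $-12<T_2'<-10$.
\item $T$ maps $\cI$ into its interior.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $T_1(z)=z+\epsilon(Mz-1)$, which gives the claims on $T_1$.
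The set in (ii) is $[0.33,z_c]$ with $z_c=1/(3+\epsilon)$.
At $\epsilon=0$, on this set,
$$\beta_2\in[1.94,2],\qquad \beta_2'=\frac2{(1-2z)^2}\in[17.3,18],\qquad T_2'=\beta_2-1-(1-z)\beta_2'\in[-11.2,-10.5],$$
and $T_2(0.33)<0.37$.
Continuity in $\epsilon$ gives (i) and (ii).
Hence $T$ decreases on $[0.33,z_c]$ and increases on $[z_c,0.4]$.
For small $\epsilon>0$ its minimum is $(1-\epsilon)/(3+\epsilon)>0.33$, and its maximum is $\max\{T_2(0.33),T_1(0.4)\}<0.4$.
\end{proof}

In the rest of this subsection, $0<\epsilon<\epsilon_0$, $h<(1-\mu)L$, and the clipped BB rule is used at every $k\ge1$.
In particular $h\smin\le hs<\frac14$.
We call an index $k$ \emph{trapped} if
$$s_k^\BB>\smax,\qquad z_k\in\cI,\qquad |w_k|\le1 .$$

\begin{lemma}\label{L:trap}
There is $k_*$, locally uniform in $(h,Q)$, with the following property.
Suppose that $k_0\ge k_*$ is trapped and $|q_{k_0}|<|p_{k_0}|$.
Then every $k\in\{k_0,k_0+2,\dots\}$ is trapped, and for these $k$,
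\begin{gather}
z_{k+1}=1-mz_k+o(1),\qquad \sigma_{k+1}=\beta(z_k)+o(1),\qquad z_{k+2}=T(z_k)+o(1),\label{E:two}\\
J_{k+1}=(-mp_k,\ q_k)+o(\|J_k\|),\label{E:Jone}\\
J_{k+2}=\big(m(\beta(z_k)-1)p_k,\ q_k\big)+o(\|J_k\|)\qquad\text{(frozen case)},\label{E:Jfrozen}\\
J_{k+2}=\big(T_i'(z_k)p_k,\ q_k-\beta_i'(z_k)w_kp_k\big)+o(\|J_k\|)\qquad\text{(exact case)}.\label{E:Jexact}
\end{gather}
Here $i=i_k\in\{1,2\}$ satisfies $\beta_i(z_k)=\beta(z_k)+o(1)$, and the remainders are uniform over such trajectories.
In both cases,
\begin{equation}\label{E:growth}
|q_k|\le4|p_k|,\qquad |p_k|\ge\tfrac12\,m^{(k-k_0)/4}\,|p_{k_0}|\qquad\text{for all }k\ge k_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $k$ be large and trapped, so that $\sigma_k=M$ and $1-Mz_k\ge0.19$.
By Lemma~\ref{L:scaled}(i) and~\eqref{E:bbscaled}, $hs_{k+1}^\BB$ is a smooth function of $\xi_k$ that differs from $\beta_2(z_k)$ by $O(\ak)$ in the $C^1$ norm.
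The lower clipping level is inactive because $\beta>1.9$.
Two applications of Lemma~\ref{L:scaled}(i) give~\eqref{E:two}, and $z_{k+2}\in\cI$ by Lemma~\ref{L:map}(iii).
Next,
$$t:=\sigma_{k+1}z_{k+1}=1+z_{k+1}-z_{k+2}+o(1)\in[1.1,1.4].$$
Thus~\eqref{E:bbscaled} gives $hs_{k+2}^\BB=t/(t-1)+o(1)>3>M$.
Lemma~\ref{L:scaled}(ii) gives $|w_{k+1}|,|w_{k+2}|\le1$.
Hence $k+2$ is trapped.

Since $s_k^\BB>\smax$, we have $\dot s_k=0$.
Now~\eqref{E:J} gives~\eqref{E:Jone} and~\eqref{E:Jfrozen}.
In the exact case, $s_{k+1}$ is the minimum of two smooth functions of $\xi_k$.
Its one-sided derivative exists and equals that of a branch $i$ attaining the minimum.
As $\delta_k\dot\xi_k=H_kJ_k=hp_k\be_1+o(\|J_k\|)$, we obtain
$$\delta_k\dot s_{k+1}=\beta_i'(z_k)p_k+o(\|J_k\|).$$
Substituting this and $g_{k+1}/\delta_k=(1-mz_k,w_k)+o(1)$ into~\eqref{E:J} gives~\eqref{E:Jexact}.
If $i=2$ and $k$ is large, the strict bounds of Lemma~\ref{L:map}(ii) hold at $z_k$ by continuity.

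In the frozen case put $\tilde p_k:=|p_k|/(1-z_k)$.
By~\eqref{E:identity},
$$m(\beta(z)-1)\ge m\,\frac{1-T(z)}{1-z}.$$
So if $|q_k|\le\tilde p_k$, then $\tilde p_{k+2}\ge(m-o(1))\tilde p_k$ and $|q_{k+2}|\le(1+o(1))\tilde p_k$.
For large $k$ the cone $|q_k|\le\tilde p_k$ is therefore invariant, and $\tilde p_{k+2}\ge\sqrt m\,\tilde p_k$.

In the exact case, $|q_k|\le3|p_k|$ implies, for large $k$, that $|p_{k+2}|\ge m|p_k|$ and
$$|q_{k+2}/p_{k+2}|\le\max\{3/m^2,\ (3+19)/10\}+o(1)\le3 .$$
Both cones contain $J_{k_0}$.
Together with~\eqref{E:Jone}, this proves~\eqref{E:growth}.
All remainders and margins used above are locally uniform in $(h,Q)$, and hence so is $k_*$.
\end{proof}

The next lemma shows that a late trapped index can be reached from $k=0$.
Fix $h^\circ<(1-\mu)L$ such that $h^\circ\smax-2\in(0,\epsilon_0)$ and $h^\circ\bar s_k\ne1$ for all $k<k_1$.
This is possible by~\eqref{E:regime}.

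\begin{lemma}\label{L:launch}
Let $(h,Q)=(h^\circ,Q^\circ)$.
For every $k_*$ there are $k_0\ge k_*$ and $\bu_0$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Delta g_k\ne0$ and $s_k^\BB\notin\{\smin,\smax\}$ for $1\le k\le k_0$;
\item $s_{k_0}^\BB>\smax$, $z_{k_0}$ is interior to $\cI$, and $|w_{k_0}|<1$;
\item $|q_{k_0}|<|p_{k_0}|$ in both the frozen and the exact case.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Q=Q^\circ$, the components of $g_k$ satisfy
\begin{equation}\label{E:decoupled}
g_{k+1,1}=(1-hs_k)g_{k,1}+\delta_k,\qquad g_{k+1,2}=\frac{\alpha_{k+1}}{\ak}(1-s_k\ak\lambda)\,g_{k,2}.
\end{equation}

\emph{Step 1: a reference solution.}
We have $\delta_k=\int_0^1t^k\varpi(t)\,dt$ with the positive density $\varpi(t)=(1-t)(\log\frac1t)^{\theta-1}/(2\Gamma(\theta))$, where $\Gamma$ is here Euler's function.
Put
$$
g_k^*:=\int_0^1\frac{t^k}{m+t}\,\varpi(t)\,dt,\qquad d_k:=g_k^*-g_{k+1}^*=\int_0^1\frac{t^k(1-t)}{m+t}\,\varpi(t)\,dt .
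$$
Then $g_{k+1}^*=-mg_k^*+\delta_k$, which is the first recursion in~\eqref{E:decoupled} for $s_k=\smax$.
The sequence $d_k$ is positive and decreasing, $d_k\asymp\delta_k-\delta_{k+1}$, and $Mg_k^*=\delta_k+d_k$.

\emph{Step 2: reaching the reference solution.}
Let $\bu_0=(v,R)$ with $v$ bounded and $R\to\infty$.
Divide~\eqref{E:decoupled} by $R$, which does not change the BB quotients.
The resulting recursion depends on the parameters $(v/R,1/R)$.
At the parameter value $(0,0)$ its first component vanishes and its stepsizes are those of~\eqref{E:sbar}.
By~\eqref{E:lambda}, the stepsizes $s_1,\dots,s_{k_1}$ are smooth functions of the parameters near $(0,0)$.
There, (i) holds up to $k_1$, and $s_{k_1}^\BB>\smax$.
In particular, $s_k=\bar s_k+O(1/R)$ and $\partial_vs_k=O(1/R)$ for $k\le k_1$.

It follows that $v\mapsto g_{k_1,1}$ converges, in $C^1$ on bounded intervals, to an affine function with slope $h\prod_{k<k_1}(1-h\bar s_k)\ne0$.
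For a large fixed $R$ there is thus a $v_*$ at which $g_{k_1,1}=g_{k_1}^*$ and $\partial_vg_{k_1,1}\ne0$.
At $v_*$ we have $p_{k_1}\ne0$, since $p_{k_1}$ equals $\partial_vg_{k_1,1}/h$ in the exact case and $\prod_{k<k_1}(1-hs_k)$ in the frozen case.
As $v$ ranges over a small neighborhood of $v_*$, the number $g_{k_1,1}$ takes every value near $g_{k_1}^*$, while $g_{k_1,2}>0$ and $q_{k_1}/p_{k_1}$ stay bounded.
By~\eqref{E:decoupled}, $0<g_{k,2}\le C\exp(-\gamma k^{1-\theta})$ uniformly on this neighborhood.

\emph{Step 3: leaving the reference solution.}
For a large integer $j$ put $E_k:=(-m)^{k-j}d_j/M$, and choose $v$ near $v_*$ with $g_{k_1,1}=g_{k_1}^*+E_{k_1}$.
The ratio $|E_k|/\delta_k$ increases to infinity with $k$, and it is $O(1/j)$ at $k=j$.
For $k\ge j$ it grows by a factor $m^2+O(1/j)$ every two steps.
Let $k_0>j$ be the first index such that $k_0-j$ is odd and $|E_{k_0}|\ge0.11\,\delta_{k_0}$.
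For large $j$ we then have $|E_k|\le0.115\,\delta_k$ for all $k\le k_0$.
Since $0.498<1/M<0.5$,
\begin{equation}\label{E:positive}
g_k^*+E_k\ge0.38\,\delta_k\quad(k\le k_0),\qquad g_{k_0}^*+E_{k_0}<0.4\,\delta_{k_0}.
\end{equation}

We prove by induction that $s_k^\BB>\smax$ and $g_{k,1}=g_k^*+E_k$ for $k_1\le k\le k_0$.
Suppose that both hold at some $k<k_0$.
The second then holds at $k+1$.
With $\Delta:=g_{k+1}-g_k$, the first holds at $k+1$ if
\begin{equation}\label{E:clipped}
|\langle g_k,\Delta\rangle|>\|\Delta\|^2 .
\end{equation}
We have $-g_{k,2}<\Delta_2<0$, so $g_{k,2}\Delta_2<-\Delta_2^2$.
If $\Delta_1\le0$, then $g_{k+1,1}>0$ gives $g_{k,1}\Delta_1\le-\Delta_1^2$, and~\eqref{E:clipped} follows.

Suppose instead that $\Delta_1=-d_k-(-m)^{k-j}d_j$ is positive.
Since $d_k$ decreases, this forces $k>j$ with $k-j$ odd, and then $\Delta_1\ge\epsilon d_k$.
By~\eqref{E:positive} we also have $\Delta_1=\delta_k-Mg_{k,1}\le0.24\,\delta_k$.
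Therefore
$$\langle g_k,\Delta\rangle-\|\Delta\|^2\ge0.14\,\epsilon\,d_k\delta_k-2g_{k,2}^2 .$$
This is positive for large $j$, because $d_k\delta_k$ decays only polynomially.
The induction is complete, and it proves (i).

For large $j$, statement (ii) follows from~\eqref{E:positive} and the decay of $g_{k,2}$.
From $k_1$ to $k_0$ the stepsizes are locally constant, so each step multiplies $|p_k|$ by $m$ and does not increase $|q_k|$.
Taking $j$ large gives (iii) and $k_0\ge k_*$.
\end{proof}

It remains to control the component of $J_k$ that later iterations damp slowly.
Fix $h$ and $Q$ with $Q_{12}>0$.
For large $k$ the matrix $H_k$ has eigenvalues $\Lambda_k^+=h+O(\ak)$ and $\Lambda_k^-=O(\ak)$.
Its unit eigenvectors are $(\cos\phi_k,\sin\phi_k)$ and $(-\sin\phi_k,\cos\phi_k)$, where
$$\phi_k=\frac12\arctan\frac{2\ak Q_{12}}{h+\ak(Q_{11}-Q_{22})}.$$
Thus $\phi_k=(Q_{12}/h+o(1))\ak$ and $\omega_k:=\phi_k-\phi_{k+1}=(Q_{12}/h+o(1))\delta_k>0$.
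Let $(P_k,N_k)$ be the coordinates of $J_k$ in this eigenbasis.
Whenever $J_{k+1}=(\Id-s_kH_k)J_k$, we have
\begin{equation}\label{E:frame}
\begin{aligned}
P_{k+1}&=\cos\omega_k\,(1-s_k\Lambda_k^+)P_k-\sin\omega_k\,(1-s_k\Lambda_k^-)N_k,\\
N_{k+1}&=\sin\omega_k\,(1-s_k\Lambda_k^+)P_k+\cos\omega_k\,(1-s_k\Lambda_k^-)N_k .
\end{aligned}
\end{equation}

\begin{lemma}\label{L:leak}
Fix $h$, $Q$ with $Q_{12}>0$, and $k_0\ge k_*$, and put $t_*:=(1-hs)/(hs)>3$.
There are $\gamma>0$ and $n_*$ such that every trajectory as in Lemma~\ref{L:trap} satisfies, in both cases,
$$|N_n+t\,\omega_nP_n|\ge\gamma\,\omega_n\|J_n\|\qquad\text{for all }n\ge n_*\text{ and }|t-t_*|\le\tfrac12 .$$
\end{lemma}

\begin{proof}
All estimates below are uniform over the trajectories in question.

\emph{Frozen case.}
By~\eqref{E:growth}, the ratio $N_k/P_k$ is bounded for large $k$.
Put $\chi_k:=N_k/(\omega_kP_k)$.
Since $\sigma_k\ge1.9-o(1)$ and $\omega_{k+1}/\omega_k\to1$, the recursion~\eqref{E:frame} gives
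$$\chi_{k+1}=1+\frac{\chi_k}{1-\sigma_k}+o(1)(1+|\chi_k|).$$
For even $k-k_0$ put $\nu_k:=(1-\chi_k)(1-z_k)$.
Applying the last relation twice and using~\eqref{E:identity} and~\eqref{E:two}, we find
$$\nu_{k+2}=\frac{1-mz_k}{m}\Big(\epsilon+\frac{\nu_k}{1-z_k}\Big)+o(1)(1+|\nu_k|).$$
Hence $|\nu_{k+2}|\le(|\nu_k|+0.67\epsilon)/(1+\epsilon)+o(1)(1+|\nu_k|)$, and $\limsup|\nu_k|\le0.67$.
For large $k$ of this parity we obtain $\chi_k\in[-0.2,2.2]$ and $\chi_{k+1}=1-\chi_k/m+o(1)\ge-2$.
Since $t\ge2.5$, every large $n$ satisfies
$$|N_n+t\omega_nP_n|=|\chi_n+t|\,\omega_n|P_n|\ge\tfrac12\omega_n|P_n|\ge\gamma\omega_n\|J_n\| .$$

\emph{Exact case.}
For all large $k$ we have $z_k\in[0.32,0.68]$.
Since $r>0$ and $\sum\pi_k=\infty$, Lemma~\ref{L:scaled}(ii) gives $0.3r\le-w_k\le0.7r$ for all large $k$.
Put $\kappa_k:=|q_k/p_k|\le4$.
For even $k-k_0$, equation~\eqref{E:Jexact} gives $\kappa_{k+2}=\kappa_k/m^2+o(1)$ if $i_k=1$.
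If $i_k=2$, it gives
$$\frac{5.1r-\kappa_k}{12}-o(1)\le\kappa_{k+2}\le\frac{\kappa_k+13.3r}{10}+o(1).$$
The upper estimates show that $\kappa_k$ decreases by a fixed amount every two steps until it is at most $2r$, and that it then stays at most $2r$.
From then on, $i_k=2$ implies $\kappa_{k+2}\ge r/4$ for large $k$.

If $i_k=1$, then $z_{k+2}\le z_k-\epsilon/20$ by Lemma~\ref{L:map}(i).
As $z_k$ remains in $\cI$, this can happen at most $2/\epsilon$ times in a row.
Thus $\kappa_k\ge m^{-4/\epsilon}r/4-o(1)$ for even $k-k_0$.
By~\eqref{E:Jone}, $\kappa_n$ is bounded away from zero for all large $n$.
Since $\phi_n\to0$, we get $|N_n|\ge\gamma\|J_n\|$, and the claim follows from $\omega_n\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:lower}}\label{app:lower}

\begin{proof}
Choose $k_*$ so that Lemma~\ref{L:trap} applies on a neighborhood of $(h^\circ,Q^\circ)$, and take $k_0$ and $\bu_0^\circ$ from Lemma~\ref{L:launch}.
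By Lemma~\ref{L:launch}(i), the iterates up to $k_0$ depend smoothly on $(h,Q,\bu_0)$ near $(h^\circ,Q^\circ,\bu_0^\circ)$.
All conclusions of that lemma therefore hold on a small open neighborhood $\mathcal O$ of this point.
Our set of data consists of the $(h,Q,\ell,\y_0)$ such that
$$Q\succ0,\qquad Q_{12}>0,\qquad \ell>0,\qquad (h,Q,\y_0-\ell x\be_1)\in\mathcal O\quad\text{for all }x\in\cX .$$
This set is open.
It is nonempty because positive definite matrices with $Q_{12}>0$ accumulate at $Q^\circ$.
Fix one of its elements.
Lemmas~\ref{L:trap} and~\ref{L:leak} apply for every $x\in\cX$, and $|p_{k_0}|$ is bounded away from zero on $\cX$ by compactness.
Up to the index $n:=K_1+1$, the vectors $\bu_k$ and $J_k$ coincide with those studied in these lemmas.

\emph{Proof of (ii).}
Let $B\ge2/(hs)$.
If $s_k=s$ and $\|\xi_k\|_\infty\le B$, Lemma~\ref{L:scaled} gives
$$|z_{k+1}|\le(1-hs)B+1+C\ak B\le B,\qquad |w_{k+1}|\le B$$
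for $k\ge k_2$, where $k_2\ge k_0$ does not depend on $B$.
During the BB phase, $\xi_k$ is bounded by continuity for $k\le k_0$ and by Lemma~\ref{L:trap} afterwards.
For $k\le k_2$ it is bounded for every $K_1$, because the stepsizes are bounded.
Hence $\xi_k$ is bounded uniformly in $x$, $k$ and $K_1$.
Lemma~\ref{L:scaled}(i) now gives
\begin{equation}\label{E:ubound}
\bu_k=O(\ak),\qquad (Q\bu_k)_2=O(1/k),
\end{equation}
and (ii) follows.

\emph{Proof of (i).}
We have $\zeta=1$ and $L_f=h/(1-\mu)<L$, and~\eqref{E:qg} holds globally with $c=2(1-\mu)/h$.
The function $\Psi$ is strongly convex, and we may take $\mu G_F=1+2\lambda\rho$.
Since $h\smax>2$,
$$2s^2+\frac{2sc}{1-\mu}=2s^2+\frac{4s}h\le4\smax^2 .$$
By~\eqref{E:lambda}, both inequalities in~\eqref{E:param} hold strictly for large $\rho$.
This gives Assumption~\ref{AS:source}.
By~\eqref{E:ubound}, Assumption~\ref{AS:upper} holds with a sufficiently large ball.

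\emph{Proof of (iii).}
Let $n$ be large and $K-n\ge\sqrt K-1$.
For $n\le k<K$, both cases obey~\eqref{E:frame} with $s_k=s$.
Set $t_K:=0$ and define, backwards in $k$,
$$
t_k\omega_k:=\frac{1-s\Lambda_k^+}{1-s\Lambda_k^-}\cdot\frac{\tan\omega_k+t_{k+1}\omega_{k+1}}{1-t_{k+1}\omega_{k+1}\tan\omega_k},\qquad Z_k:=N_k+t_k\omega_kP_k .
$$
Put $a:=1-hs$, so that $t_*=a(1+t_*)$.
As long as $0\le t_{k+1}\le t_*+1$, we have $t_k=(a+o(1))(1+t_{k+1})$.
Backward induction gives $0\le t_k\le t_*+1$ for $n\le k\le K$, and
$$|t_n-t_*|\le a^{K-n}t_*+o(1)\le\tfrac12 .$$
By Lemma~\ref{L:leak} and~\eqref{E:growth}, $|Z_n|\ge\gamma\omega_n\|J_n\|$ and $\|J_n\|\ge\gamma m^{n/4}$.
The definition of $t_k$ and~\eqref{E:frame} yield
$$Z_{k+1}=(\cos\omega_k-t_{k+1}\omega_{k+1}\sin\omega_k)(1-s\Lambda_k^-)Z_k=(1+O(\ak))Z_k .$$
Consequently,
\begin{equation}\label{E:NK}
|N_K|=|Z_K|\ge\gamma\,\omega_n\,m^{n/4}\exp(-CK^{1-\theta}).
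\end{equation}

Next substitute $N_k=Z_k-t_k\omega_kP_k$ into the first line of~\eqref{E:frame}.
With $a':=(1+a)/2<1$, we get
$$|P_{k+1}/Z_{k+1}|\le a'\,|P_k/Z_k|+2\omega_k .$$
Since $|P_n/Z_n|\le C/\omega_n\le CK^2$ and $K-n\ge\sqrt K-1$, it follows that $|P_K/N_K|=O(\delta_K)=o(\alpha_K)$.

Finally, by~\eqref{E:ubound}, the first coordinate of $Q\bu_K-\be_1$ in the eigenbasis of $H_K$ is bounded.
Its second coordinate is
$$\sin\phi_K\,\big(1-(Q\bu_K)_1\big)+\cos\phi_K\,(Q\bu_K)_2=\big(Q_{12}/h+o(1)\big)\alpha_K .$$
Thus~\eqref{E:err} gives $|G-\vp'(x)|\ge\gamma\alpha_K|N_K|$.
Combining this with~\eqref{E:NK}, and absorbing the constant and polynomial factors into $\exp(-CK^{1-\theta})$, proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{T:saw}}\label{app:saw}

\begin{proof}
By Theorem~\ref{T:lower}, there is $\gamma>0$ such that, for large $K$, both estimators have modulus at least $e^{2\gamma K}$ on $\cX$.
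This gives (ii).

The denominators in~\eqref{A:bb} do not vanish along the trajectories, so $\vp_K$ is Lipschitz on $\cX$.
Its total variation on an interval of length $e^{-\gamma K}$ is therefore at least $e^{\gamma K}$.
Suppose that the interior of such an interval contains no local minimizer.
Then the minimum of $\vp_K$ over each subinterval is attained at an endpoint, so $\vp_K$ is monotone on each side of a maximizer.
Its variation is then at most $4\max_\cX|\vp_K|$, which is bounded in $K$.
This is a contradiction for large $K$.
The local minimizer obtained is strict, since both one-sided derivatives are nonzero.
\end{proof}

\subsection{Proof of Proposition~\ref{T:spd}}\label{app:spd}

\begin{proof}
Fix $o\in\cN'$ and a unit vector $e$ at $o$.
Write the points of $\cN$ as $(v,\Exp_o(te+\bn))$ with $\bn\perp e$.
Take data $(h,Q,\ell,\y_0)$ from Theorem~\ref{T:lower} and a small $\tau>0$.
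With $\bu:=(v-\tau\ell x,\,t)$, set
$$f=\frac{h}{2(1-\mu)}u_1^2,\qquad F=F_0(x)+\frac1\mu\Big(\frac12\bu^\top Q\bu-\tau u_1+\frac\lambda2\|\bn\|^2\Big),$$
and start at $(v,t)=\tau\y_0$, $\bn=0$.
The plane $\bn=0$ is flat and totally geodesic.
By the Gauss lemma the $\bn$-directions are orthogonal to it, so both gradients are tangent to it.
The quotient~\eqref{A:bb} is invariant under a common scaling of iterates and gradients.
Hence the iterates are $\tau$ times those for~\eqref{P:quad}, and the errors of the value and of the estimators are multiplied by $\tau^2$.
This gives (ii) and (iii).

The function $\psi$ depends only on the Euclidean factor, so it is g-convex with the same $L_f$ and $c$.
The coordinates $(\bu,\bn)$ are normal at $\by(x)$, and $u_1$ has zero Hessian.
Therefore $\Psi$ is strongly g-convex on a ball about $\by(x)$ whose radius is independent of $x$ and $\tau$.
On the ball of radius $\tau\rho$ we have $\mu\|\cG\Psi\|\le\tau(1+2\lambda\rho)(1+o(1))$ and $\zeta\to1$ as $\tau\to0$.
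The inequalities~\eqref{E:param} were strict, so they hold with radius $\tau\rho$ for small $\tau$.
The iterates and the points $\by(x)$ lie in a ball of radius $O(\tau)$, so Assumption~\ref{AS:upper} holds as well.
\end{proof}

\subsection{Proof of Theorem~\ref{T:upper}}\label{app:upper}
Let Assumption~\ref{AS:upper} hold.
The symbols of this subsection are independent of those in Appendix~\ref{app:lemmas}.
Fix $\x\in\cU$ and use normal coordinates at $\x$ and at $\by=\by(\x)$.
Let $H$, $B$ and $\bb$ be the values of $\Hess_\y f$, $\Hess_{\x\y}f$ and $\cG_\y F$ at $(\x,\by)$.
The first lemma adapts facts known from~\cite{rebjock,masiha} to our assumptions.

\begin{lemma}\label{L:structure}
The nonzero eigenvalues of $H$ are at least $2/c$, and $\bb\in\ran H$ and $\ran B\subset\ran H$.
The function $\vp$ is $C^1$ on $\cU$ and satisfies~\eqref{E:pinv}.
\end{lemma}

\begin{proof}
Points $\y\in\cS$ near $\by$ satisfy $H\y=O(\|\y\|^2)$.
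If $e$ is a unit eigenvector with a nonzero eigenvalue, it follows that $\rd(te,\cS)=(1+o(1))|t|$.
Then~\eqref{E:qg} gives $\langle He,e\rangle\ge2/c$.
If $He=0$, then $\psi(te)-\psi^*=o(t^2)$, so by~\eqref{E:qg} the set $\cS$ contains a point $te+o(t)$.
Optimality of $\by$, applied for both signs of $t$, gives $\langle\bb,e\rangle=0$.

Let $\x'\in\cU$ be near $\x$, and let $\y'$ be the projection of $\by$ onto $\cS(\x')$.
By~\eqref{E:qg} and g-convexity at $\x'$,
$$\|\y'\|\le c\,\|\cG_\y f(\x',\by)\|\le C\|\x'\| .$$
Expanding $\cG_\y f(\x',\y')=0$ gives $H\y'+B\x'=O(\|\x'\|^2)$.
Projecting onto $\ker H$ shows that $\ran B\subset\ran H$.
Let $A(\x)$ be the right side of~\eqref{E:pinv}.
Since $\langle\bb,\y'\rangle=\langle H^\dagger\bb,H\y'\rangle$, we also obtain
\begin{equation}\label{E:semiconcave}
\vp(\x')\le F(\x',\y')\le\vp(\x)+\langle A(\x),\Exp_\x^{-1}\x'\rangle+C\,\rd^2(\x,\x').
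\end{equation}
The same inequality holds with $\x$ and $\x'$ exchanged, and $A$ is bounded, so $\vp$ is continuous.
Every limit point of $\by(\x')$ as $\x'\to\x$ is therefore an optimistic solution at $\x$ lying in $\bB$.
By strong g-convexity it equals $\by(\x)$.
The lower bound on the nonzero eigenvalues then makes $H^\dagger$, and hence $A$, continuous in $\x$.
The two versions of~\eqref{E:semiconcave} give $\cG\vp=A$.
\end{proof}

We use a variant of Chung's lemma~\cite{chung}.
Fix $\gamma>0$ and $p\in\br$, and let $n$ be large in terms of $\gamma$, $p$ and $\theta$.
If nonnegative numbers satisfy $a_{k+1}\le(1-\gamma\ak)a_k+C\ak k^p$ for $k\ge n$, then
\begin{equation}\label{E:chung}
a_k\le a_n\exp(-\gamma k^{1-\theta}/4)+(2C/\gamma)k^p\qquad(k\ge2n).
\end{equation}
Indeed, $(2C/\gamma)k^p$ is a supersolution because $1/k=o(\ak)$, and $\sum_{j=n}^{k-1}\alpha_j\ge k^{1-\theta}/4$.

\begin{lemma}\label{L:dist}
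Let $\bar s(1-\mu)L_f<2$.
There is $k_*$, independent of $\x$, such that the following holds for every $n\ge k_*$.
If $s_k\in[\smin,\bar s]$ for all $k\ge n$, then $\rd(\y_k,\by)\le Ck^{-1/2}$ for all $k\ge2n$.
\end{lemma}

\begin{proof}
Let $\Phi_k:=(1-\mu)(\psi-\psi^*)+\mu\ak(\Psi-\vp(\x))$, which is $\mu C_F\ak$-strongly g-convex on $\bB$.
Let $\y_k^*$ be its minimizer on $\bB$, and put $E_k:=\Phi_k(\y_k)-\Phi_k(\y_k^*)$.
Since $\Phi_k(\by)=0$, we have $\Phi_k(\y_k)\le E_k$.
By Lemma~\ref{L:structure}, the gradient of $\Phi_k$ at $-\frac{\mu\ak}{1-\mu}H^\dagger\bb$ is $O(\ak^2)$.
Strong g-convexity then gives $\rd(\y_k^*,\by)=O(\ak)$.

For $k\ge n$, the descent inequality and $\|g_k\|^2\ge2\mu C_F\ak E_k$ give
$$\Phi_k(\y_{k+1})-\Phi_k(\y_k^*)\le(1-\gamma\ak)E_k .$$
From $\Phi_{k+1}(\y_{k+1}^*)\le0$ we get $\Psi(\y_{k+1}^*)\le\vp(\x)$.
Therefore
\begin{align*}
E_{k+1}&=\Phi_k(\y_{k+1})-\Phi_k(\y_{k+1}^*)+\mu\delta_k\big(\Psi(\y_{k+1}^*)-\Psi(\y_{k+1})\big)\\
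&\le(1-\gamma\ak)E_k+\mu\delta_k\big(\vp(\x)-\Psi(\y_{k+1})\big).
\end{align*}
As in~\cite{chen}, projection onto $\cS$ and~\eqref{E:qg} give $\vp(\x)-\Psi\le C\sqrt{\psi-\psi^*}$ on $\bB$.
By Young's inequality, $\mu\ak(\vp(\x)-\Psi)\le\Phi_k+C\ak^2$ on $\bB$.
Using this at the index $k+1$, we obtain
$$E_{k+1}\le(1-\gamma\ak)E_k+\frac{\delta_k}{\alpha_{k+1}}E_{k+1}+C\ak\delta_k .$$
Since $\delta_k/\alpha_{k+1}=o(\ak)$, the middle term can be absorbed by decreasing $\gamma$.
As $E_n\le C$, the bound~\eqref{E:chung} gives $E_k=O(k^{-1-\theta})$ for $k\ge2n$.
Hence $\rd^2(\y_k,\y_k^*)\le CE_k/\ak=O(1/k)$, and the claim follows from $\theta>\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Let $\bar s$ and $n$ be as in Lemma~\ref{L:dist}, with $k_*$ enlarged where necessary.
Let $J_k$ be the frozen derivative of $\y_k$ in $\x$, written in the normal coordinates, and put $V_k:=J_k+H^\dagger B$.
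The derivatives of one inner step are uniformly bounded, so $\|V_k\|\le Ce^{Ck}$ for all $k$.

Let $k\ge2n$, so that $\|\y_k\|+\|g_k\|=O(k^{-1/2})$.
In normal coordinates the metric is $\Id+O(\|\y\|^2)$ and the Christoffel symbols are $O(\|\y\|)$.
Moreover, the derivative of $(\y,v)\mapsto\Exp_\y(v)-\y-v$ is $O(\|\y\|^2+\|v\|^2)$.
Let $S_k$ be the symmetric matrix of the Riemannian Hessian form of $\Phi_k$ at $\y_k$.
Differentiating~\eqref{A:agg} gives
$$J_{k+1}=\big(\Id-s_kS_k+O(1/k)\big)J_k-s_k(1-\mu)B+O(k^{-1/2}).$$
We have $S_k=(1-\mu)H+O(k^{-1/2})$ and $HH^\dagger B=B$.
Hence
\begin{equation}\label{E:V}
V_{k+1}=\big(\Id-s_kS_k+O(1/k)\big)V_k+O(k^{-1/2}).
\end{equation}
The eigenvalues of $S_k$ lie between $\mu C_F\ak-O(1/k)$ and $(1-\mu)L_f+O(\ak)$.
So the matrix in~\eqref{E:V} has norm at most $1-\gamma\ak$, and~\eqref{E:chung} yields
\begin{equation}\label{E:Vbound}
\|V_k\|\le Ck^{\theta-1/2}+C\exp(Cn-\gamma k^{1-\theta})\qquad(k\ge4n).
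\end{equation}

Let $\Pi:=HH^\dagger$.
By Lemma~\ref{L:structure}, the restriction of $\Id-s_k(1-\mu)H$ to $\ran H$ has norm at most a constant $q<1$.
Thus~\eqref{E:V} gives
\begin{equation}\label{E:PV}
\|\Pi V_{k+1}\|\le q\,\|\Pi V_k\|+Ck^{-1/2}(1+\|V_k\|).
\end{equation}
Suppose that $K\ge8n$.
By the chain rule, \eqref{E:pinv} and $\bb=\Pi\bb$,
\begin{equation}\label{E:final}
\hG_K(\x)-\cG\vp(\x)=(\Pi V_K)^*\bb+O(K^{-1/2})(1+\|V_K\|).
\end{equation}
Iterating~\eqref{E:PV} from $\lceil K/2\rceil$ to $K$ and inserting~\eqref{E:Vbound}, we conclude that
$$\|\hG_K(\x)-\cG\vp(\x)\|\le CK^{-(1-\theta)}+C\exp(Cn-\gamma K^{1-\theta}).$$
For $K<8n$ the same bound, with a larger $C$, follows from $\|V_K\|\le Ce^{CK}$.

For (i), take $\bar s=s$ and $n=\max\{K_1+1,k_*\}$.
For (ii), take $\bar s=\smax$ and $n=k_*$.
For (iii), take $\bar s$ and $n$ as in (i).
If $\cS$ is a singleton, then~\eqref{E:qg} makes $H$ invertible, so $\Pi=\Id$.
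Then~\eqref{E:PV} gives $\|V_K\|\le CK^{-1/2}+C\exp(Cn-\gamma K)$, and~\eqref{E:final} proves (iii).
The range $K<8n$ is handled as before.
\end{proof}

\subsection{Proof of Proposition~\ref{T:unclipped}}\label{app:unclipped}

\begin{proof}
Let $\y_0=0$ and $\bu:=\y-\x$.
For small $\lambda,b,\tau>0$, chosen below in this order, put
$$
A=\frac1{8s}\diag(2,1),\qquad Q=\lambda\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \bb=(1,b),
$$
$$
f=\frac{\bu^\top A\bu}{2(1-\mu)},\qquad F=\tau\|\x\|^2+\frac1\mu\Big(\frac12\bu^\top Q\bu-\bb^\top\bu\Big).
$$
Then $\vp(\x)=\tau\|\x\|^2$ and $s=1/(4(1-\mu)L_f)$.
We may take $\mu G_F=\|\bb\|+3\lambda\rho$.
So, for small $\lambda$, Assumption~\ref{AS:source} holds on any given compact $\cX$ once $\rho$ is large.

Let $H_k:=A+\ak Q$.
As in~\eqref{E:dg},
$$\Delta g_1=\delta_0(\bb-Q\bu_0)-sH_1g_0,\qquad g_0=H_0\bu_0-\alpha_0\bb .$$
For small $\lambda$, this makes $\Delta g_1$ an invertible affine function of $\bu_0=-\x$.
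Let $\bu^\circ$ be its zero, and let $g^\circ$ be the common value of $g_0$ and $g_1$ there.
For $\lambda=b=0$, both $\bu^\circ$ and $g^\circ$ are positive multiples of $\be_1$.
For $b=0$ and small $\lambda>0$, the second component of $\Delta g_1=0$ reads
$$\big(\tfrac18+2s\alpha_1\lambda\big)g_2^\circ=-\lambda\big(s\alpha_1g_1^\circ+\delta_0(u_1^\circ+2u_2^\circ)\big)<0 .$$
Fix such a $\lambda$.
Then fix $b>0$ so small that $\bu^\circ\ne0$ and $-g^\circ$ still lies in the open quadrant $\mathcal C:=\{v:v_1<0<v_2\}$.

With $\varsigma_k:=s\ak\lambda$, the matrix $\Id-sH_k$ has diagonal entries $\frac34-2\varsigma_k$ and $\frac78-2\varsigma_k$, and off-diagonal entries $-\varsigma_k$.
For small $\lambda$ it has norm at most $\frac78$ and preserves $\mathcal C$.
On $\mathcal C$ it sends the ratio $|v_1|/v_2$ to at most $\frac67|v_1|/v_2+2\varsigma_k$.
Let $W_K:=(\Id-sH_{K-1})\cdots(\Id-sH_2)$.
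Then $\|W_K\|\to0$, and $W_Kv/\|W_Kv\|\to\be_2$ uniformly for $v$ near $-g^\circ$.

Let $\cX$ be a closed ball with $0$ and $\x^\circ:=-\bu^\circ$ in its interior.
Let $\tilde\bu_k$ denote the iterates with constant stepsize $s$.
They satisfy $\|\tilde\bu_{k+1}\|\le\frac78\|\tilde\bu_k\|+s\ak\|\bb\|$, so they tend to zero uniformly on $\cX$.
With one BB step,
\begin{equation}\label{E:onestep}
\bu_K=\tilde\bu_K+(s_1-s)\,W_K(-g_1).
\end{equation}
Consider the segment of points $\x$ at which $\Delta g_1=tg^\circ$, with $0<t\le t_0$ and $t_0$ small.
On it $s_1$ is continuous and exceeds $s$, and $s_1\sim s/t$ as $t\to0$.
The norm of the last term in~\eqref{E:onestep} tends to infinity as $t\to0$ for fixed $K$.
At $t=t_0$ it tends to zero as $K\to\infty$.
For each large $K$ we can therefore choose a point of the segment at which this norm equals $b/(2\lambda)$.
Along these points $\bu_K\to\frac b{2\lambda}\be_2$, and hence
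$$\limsup_{K\to\infty}\ \inf_\cX\vp_K\le\tau\max_\cX\|\x\|^2-\frac{b^2}{4\lambda\mu}.$$
For small $\tau$ the right side is negative, while $\min_\cX\vp=0$.

On the complement in $\cX$ of any neighborhood of $\x^\circ$, the stepsize $s_1$ is bounded.
There~\eqref{E:onestep} gives $\vp_K\to\vp\ge0$ uniformly.
Every sequence of $\varepsilon_K$-minimizers therefore converges to $\x^\circ$, where $\nabla\vp=2\tau\x^\circ\ne0$.
\end{proof}

\end{appendices}
\end{document}
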